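# Learning Safely Without Knowing the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-three-worlds algorithms combine adversarial robustness, fast stochastic rates and near-constant regret to a trusted baseline. They do so for one loss, which the learner observes. A published forecast, however, serves many users whose losses are unknown. We study when all of them can be protected at once, and at what price.

For binary outcomes and a baseline of resolution $1/N$, we give a single forecaster, LEDGER, with three guarantees for *every* bounded proper loss: *i)* constant regret to the baseline on every sequence; *ii)* regret $O(\sqrt{T\log T}+N\log^2T)$ to polynomially many experts; and *iii)* logarithmic regret under a stochastic margin. For Lipschitz losses its regret is $O(T^{1/3}\log^{2/3}T+N\log T)$. Both worst-case rates are optimal. Away from the boundary of $[0,1]$, LEDGER is optimal among safe forecasters for each loss separately.

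For real-valued baselines, protecting all Lipschitz losses with budget $B$ costs regret $\tilde\Theta(\sqrt{T/B})$. With three outcomes, every no-regret forecaster harms some user by $\Omega(\sqrt T)$.

## 1 Introduction

A learner that replaces a trusted baseline should improve on it when possible and should never do much worse. Hu, Cai and Vlatakis-Gkaragkounis [1] cast this as a best-of-three-worlds problem. With $A$ experts, they state regret $O(\log^2T)$ to the baseline, $O(\sqrt{T\log A}\log^2T)$ in adversarial environments, and $O(\log A\log^2T/\Delta)$ in stochastic environments with gap $\Delta$. They ask how much of this price of protection is inherent.

Their applications include clinical decision support and content moderation. In such systems the baseline is often a risk score, and different users act on it at different thresholds. An update that is safe for one loss can harm a user with another. This leads to our question:

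> *Can one forecaster learn at optimal rates while guaranteeing that no user, whatever their loss, falls behind the baseline by more than a constant?*

**The challenge.** Existing results supply one half of this guarantee or the other.

- **Safety for one loss.** Constant baseline regret is compatible with $O(\sqrt{T\log T})$ regret, and the logarithm is necessary [4, 5, 6]. These algorithms need to observe the loss.
- **Learning for all losses.** U-calibration and omniprediction give $\tilde O(\sqrt T)$ regret for all proper losses [10, 11]. Adding the baseline as an expert bounds the harm only by $\tilde O(\sqrt T)$.

**Technical bottleneck.** Safe algorithms pay for deviations from the baseline out of past gains. Here there is a continuum of users, and one user's gains cannot cover another's losses. Moving a forecast from $q$ to $p$ affects every user with a threshold between them, so any one of these users can block the move.

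**Our contributions.** Theorem 4.1 gives all three guarantees for all bounded proper losses at once. Theorem 4.2 shows that the worst-case rates are optimal, and that one algorithm is optimal loss by loss. Theorem 4.3 gives the trade-off for real-valued baselines. Theorem 4.4 shows that universal protection is impossible with three outcomes.

*Table 1. Optimal regret with baseline regret at most 1 and polynomially many experts.*

| Protected losses | Baseline | Regret measured in | Optimal rate |
|---|---|---|---|
| One known loss [4, 6] | any | that loss (worst case) | $\Theta(\sqrt{T\log T})$ |
| All bounded | resolution $1/N$ | bounded losses | $\Theta(\sqrt{T\log T}+N\log^2T)$ |
| All bounded | resolution $1/N$ | Lipschitz losses | $\Theta(T^{1/3}\log^{2/3}T+N\log T)$ |
| All Lipschitz | real-valued | Lipschitz losses | $\tilde\Theta(\sqrt T)$ |
| All bounded, three outcomes | constant | Brier loss | $\Theta(T)$ |

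For $N\le\sqrt T/\log^{3/2}T$, protecting everyone has the same worst-case rate as protecting one user. For the Brier loss the price is polynomial, although protecting that loss alone costs only a constant.

**Technical innovation.** The results rest on three ingredients.

1. **Routes through accounts.** Each move is split into legs, and each leg is financed by its own betting account. Finitely many solvent accounts then protect every threshold.
2. **Blocking accounts grow.** An account that blocks a move is betting its full capacity at favorable odds. It grows geometrically, which limits how long it can block.
3. **Fresh thresholds.** The lower bounds keep presenting users who have had no chance to gain. Any run of our algorithm can be converted into such a schedule, which proves optimality loss by loss.

## 2 Related work and motivating scenarios

**Baseline safety.** Constant regret to a baseline was studied by Even-Dar et al. [4], Kapralov and Panigrahy [5], and Sani et al. [6]. Bandit versions appear in [2, 3, 7]. All of these concern one loss. Our accounts are fractional Kelly bettors, as in coin betting [9], and we analyze them with the Prod inequality [8]. Lemma B.2 is a version of the single-loss obstruction of [4, 5].

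**Many losses.** Simultaneous regret for classes of proper losses is studied in [10, 11, 12, 13]. Calibeating and recalibration [14, 15, 16] improve a given forecaster, with excess-loss bounds that grow with $T$. Calibeating also assumes a baseline with finitely many values.

Closest in aim are protected classification [17], which insures a base predictor under log loss, and Chernov and Vovk [18], who obtain constant regret for finitely many mixable losses. To our knowledge, no earlier work combines learning with constant baseline regret for all bounded proper losses. We use defensive forecasting [18, 19] and Schervish's representation [20], and include short proofs of both.

**Shared forecasts.** Hospitals use one risk model with different treatment thresholds, and platforms use one classifier with different removal policies. Our guarantee lets the provider update the model without collecting those thresholds.

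## 3 Preliminaries and problem setup

**Notation and protocol.** Write $s_+=\max(s,0)$ and $s_-=(-s)_+$. In round $t\le T$ the forecaster sees a baseline forecast $q_t$ and expert forecasts $f_t(1),\dots,f_t(A)\in\{0,1/M,\dots,1\}$. It chooses a distribution $P_t$ on $[0,1]$ and then sees $y_t\in\{0,1\}$.

We take $P_t$ to be a function of the observations so far. A forecaster with internal randomness is represented by the marginal law of its forecast. The precision $M$ enters our bounds only through its logarithm.

A loss $\ell:[0,1]\times\{0,1\}\to[0,1]$ is *proper* if $p=\theta$ minimizes $\mathbb E_{y\sim\mathrm{Ber}(\theta)}\ell(p,y)$ for every $\theta$. Let $\mathcal L$ be the class of these losses. A user with losses in $[0,1]$ who best-responds to the forecast induces one.

A *threshold* is a number $v$ with a tie-breaking convention. We write $p\succ v$ for either $p>v$, where $v<1$, or $p\ge v$, where $v>0$. A threshold *separates* two forecasts if exactly one of them is $\succ v$.

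**Lemma 3.1 (Schervish).** *For each $\ell\in\mathcal L$ there is a measure $\rho$ on thresholds, of mass at most 2, such that*
$$\ell(p,y)-\ell(g,y)=\int\big(\mathbf 1\{g\succ v\}-\mathbf 1\{p\succ v\}\big)(y-v)\,\rho(dv).$$
*Every measure of mass at most 1 arises from some $\ell\in\mathcal L$.*

The *thresholds of $\ell$* are the support of $\rho$. The class $\mathcal L_{\rm Lip}$ consists of the losses for which $\rho$ has density at most 1. Up to scaling, these are the Lipschitz proper losses. The Brier loss $(p-y)^2/2$ has density 1. The expected cost of reporting $b$ instead of the true mean $m$ is
$$D(b,m)=\int|m-v|\,\mathbf 1\{v\text{ separates }b\text{ and }m\}\,\rho(dv).$$

### 3.1 Performance metrics

As in [1], a mixed decision is charged its average loss. For a forecast sequence $g$, let
$$\mathcal R_t(\ell,g)=\sum_{s\le t}\big(\mathbb E_{p\sim P_s}\ell(p,y_s)-\ell(g_s,y_s)\big).$$

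**Definition 3.1 (Regret).** A *comparator* is a sequence $g_t=\psi(f_t(a))$, where $a$ is an expert and $\psi:[0,1]\to[0,1]$ is nondecreasing. Set $\mathcal R_T(\ell)=\sup_g\mathcal R_T(\ell,g)$, with the supremum over comparators.

Comparators include the experts, their monotone recalibrations and all constant forecasts.

**Definition 3.2 (Safety).** A forecaster is *$B$-safe* for a class of losses if $\mathcal R_t(\ell,q)\le B$ for every loss in the class, every $t\le T$ and every input sequence.

### 3.2 Model assumptions

In Theorems 4.1 and 4.2, the baseline takes values in a known finite set $Q$. The main example is $Q_N=\{0,1/N,\dots,1\}$. The adversary may be fully adaptive. Only the stochastic guarantee uses the next assumption.

**Assumption S (Margin $\Delta$ for $\ell$).** Let $\theta_t$ be the conditional mean of $y_t$ given everything that precedes it. There is a fixed pair $(a,\psi)$ such that, for all $t$ and all thresholds $v$ of $\ell$, we have $|\theta_t-v|\ge\Delta$ and $v$ does not separate $\psi(f_t(a))$ and $\theta_t$.

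*Remark 3.1.* Suppose the outcomes are i.i.d. and a user has a unique best action with gap $\Delta$, as in [1]. That action stays optimal within distance $\Delta/2$ of the mean. Assumption S then holds with margin $\Delta/2$ and a constant comparator.

## 4 Our results

### 4.1 Algorithm description and intuition

LEDGER forms a private estimate $m_t$ of the outcome's mean. It then moves the forecast from $q_t$ toward $m_t$ as far as its accounts can finance.

Let $G=Q\cup\{0,1/T,\dots,1\}$. Each $z\in G$ has an *up-account* and a *down-account*. Every account starts with wealth $W_1=B/(4|G|)$.

**Allocation.** For a trial value $m\ge q_t$, define a distribution $P^m$ as follows.

- Up-account $z$ has *capacity* $\frac12W_t(z)(m-z)_+$.
- The *route* to a point $x\in G$ with $x>q_t$ is $\{x\}\cup(Q\cap(q_t,x))$. Mass placed at $x$ adds to the *load* $\beta^m(z)$ of every up-account $z$ on this route.
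- Visit these points $x$ from largest to smallest. At each one, place as much mass as the capacities and the total mass of 1 allow. Put any remaining mass on $q_t$.

For $m\le q_t$, use the mirror image with down-accounts. Unused accounts have load zero. The distribution and the loads are continuous in $m$, because they are built from minima and differences of continuous functions and all loads vanish at $m=q_t$.

**Tests.** Let $\mathcal H$ be the set of *rules* $h_t=\mathbf 1\{f_t(a)\ge j/M\}$, for $a\le A$ and $0\le j\le M+1$. Let $\mathcal E$ be the set of powers of two in $[1/T,1]$, and let $\phi(s)=\min\{1,(4-|s|)_+\}$. A *test* supplies a continuous function $\zeta_t(m)$ in each round. We use three families:

- **(T1)** $-\beta^m(z)/W_t(z)$ for each up-account, and $+\beta^m(z)/W_t(z)$ for each down-account;
- **(T2)** $8\eta\,(h_t-P^m[x,1])$ for each $(h,x,\eta)\in\mathcal H\times G\times\mathcal E$;
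- **(T3)** $8\eta\,(2h_t-1)\,\phi((m-x)/\eta)$ for the same triples.

> **Algorithm 1: LEDGER.** In each round $t$:
> 1. Observe $q_t$ and the expert forecasts.
> 2. Choose $m_t$ by Lemma 4.1, applied to the tests (T1)–(T3).
> 3. Output $P_t=P^{m_t}$, set $\beta_t=\beta^{m_t}$, and observe $y_t$.
> 4. Add $\beta_t(z)(y_t-z)$ to each up-account $z$, and $\beta_t(z)(z-y_t)$ to each down-account $z$.

Let $J$ be the number of tests, and set $L=\max\{\ln J,\ln(1+T/W_1)\}$. For $B\le1$ and $T\ge2$, we have $L=O(\log(AM|Q|T/B))$.

### 4.2 Main results

**Theorem 4.1 (Three worlds for every loss).** *Let $Q=Q_N$ and $0<B\le1$. Simultaneously for all $\ell\in\mathcal L$, LEDGER guarantees:*

- ***Safety.*** *$\mathcal R_t(\ell,q)\le B$ for all $t\le T$.*
- ***Adversarial robustness.*** *$\mathcal R_T(\ell)=O(\sqrt{TL}+NL\log T)$. If $\ell\in\mathcal L_{\rm Lip}$, then $\mathcal R_T(\ell)=O(T^{1/3}L^{2/3}+NL)$.*
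- ***Stochastic adaptivity.*** *Under Assumption S, $\mathbb E\,\mathcal R_T(\ell)=O(L/\Delta+NL\log(e/\Delta))$.*

*The first two guarantees hold on every sequence. A restarted version achieves all three without knowing $T$.*

Let $V(\ell)$ be the infimum of the worst-case value of $\mathcal R_T(\ell)$ over all forecasters that are $B$-safe for $\mathcal L$. These forecasters may be designed for $\ell$.

**Theorem 4.2 (The price of protection).** *Let $T$ be sufficiently large, $A\le T^2$ and $T\le M\le T^2$.*

*(a) Fix $\gamma<1$. If $Q=Q_N$ with $N\le T^\gamma$, and $1/T\le B\le1$, then*
$$\sup_{\ell\in\mathcal L}V(\ell)=\Theta\big(\sqrt{T\log T}+N\log^2T\big),\qquad \sup_{\ell\in\mathcal L_{\rm Lip}}V(\ell)=\Theta\big(T^{1/3}\log^{2/3}T+N\log T\big).$$
*The constants depend only on $\gamma$. The Brier loss attains the second rate.*

*(b) Let $B=1/T$, and let $Q\subset[1/6,5/6]$ have at most $T^2$ points. For every $\ell\in\mathcal L$ with thresholds in $[1/6,5/6]$, LEDGER has $\mathcal R_T(\ell)\le C\,V(\ell)$ on every sequence. Here $C$ is an absolute constant.*

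Since $\gamma$ can be close to 1, part (a) rules out regret $T^{1-c}$, for any $c>0$, when a real-valued baseline must be protected for all of $\mathcal L$. Lipschitz users can still be protected.

**Theorem 4.3 (Real-valued baselines).** *There is an absolute constant $c>0$ such that the following holds for arbitrary $q_t\in[0,1]$ and $1\le B\le cT^{1/3}$.*

*(a) Some forecaster is $B$-safe for $\mathcal L_{\rm Lip}$ and has $\mathcal R_T(\ell)=O(\sqrt{T/B}\,\log^3(AMT))$ for all $\ell\in\mathcal L_{\rm Lip}$.*

*(b) If $M\ge T$, every forecaster that is $B$-safe for $\mathcal L_{\rm Lip}$ has Brier regret at least $c\sqrt{T/B}$ on some sequence.*

**Theorem 4.4 (Three outcomes).** *Let forecasts be distributions on three outcomes, and let the baseline be uniform in every round. Suppose a forecaster is $(10^{-5}\sqrt T)$-safe for all proper losses with values in $[0,1]$. Then on some sequence its regret to the constant forecast $(\frac12,\frac12,0)$, under the loss $\frac12\|p-e_y\|^2$, is at least $T/24$.*

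*Remark 4.1.* All the lower bounds hold even if the comparator's forecast is shown before each round. Without the safety requirement, copying it would give zero regret. The bounds therefore measure the cost of protection alone.

### 4.3 Analysis and proof sketch

The following lemmas hold for any finite $Q$. Full proofs are in the appendices.

**Step 1: An estimate that passes every test.**

**Lemma 4.1 (Defensive forecasting).** *Given $J$ tests, one can choose $m_t$ so that, for every test and every $t$,*
$$\sum_{s\le t}\zeta_s(m_s)(y_s-m_s)\le\ln J+\tfrac18\sum_{s\le t}\zeta_s(m_s)^2.$$

**Step 2: Solvency gives safety.** Define the *harm* at threshold $v$ by
$$X_t(v)=\sum_{s\le t}\big(\mathbf 1\{q_s\succ v\}-P_s(p\succ v)\big)(y_s-v).$$

**Lemma 4.2.** *All accounts stay positive, and $X_t(v)\le B/2$ for all $t$ and $v$.*

**Step 3: No account blocks for long.** Call an account *saturated* if its capacity is positive and equals its load.

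**Lemma 4.3.** *For each account $z$, the sum of $(m_t-z)^2$ over the rounds in which it is saturated is at most $10L$.*

**Step 4: Regret at each threshold.** Let $b_t$ be the point of $Q$ closest to $q_t$ that has a saturated account in round $t$. If there is none, set $b_t=m_t$. Define
$$\begin{aligned}R(v,h)&=\sum_t\big(h_t-P_t(p\succ v)\big)(y_t-v),\\ \nu(v,\eta)&=\#\{t:|m_t-v|\le2\eta\},\\ \Lambda(v)&=\sum_t|m_t-v|\,\mathbf 1\{v\text{ separates }b_t\text{ and }m_t\}.\end{aligned}$$

**Lemma 4.4.** *For every threshold $v$, rule $h\in\mathcal H$ and $\eta\in\mathcal E$,*
$$R(v,h)\le3\eta\,\nu(v,\eta)+61L/\eta+\tfrac32\Lambda(v).$$

For every comparator $g$, the sequence $\mathbf 1\{g_t\succ v\}$ is a rule in $\mathcal H$. Lemma 3.1 therefore gives
$$\mathcal R_T(\ell)\le\int\min_{\eta\in\mathcal E}\Big\{3\eta\,\nu(v,\eta)+\frac{61L}{\eta}\Big\}\rho(dv)+\frac32\sum_tD(b_t,m_t).\tag{1}$$
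Theorem 4.1 follows by estimating the two terms. For Theorem 4.2(b), we build from each term an environment that forces comparable regret on every safe forecaster.

## 5 Future work

Three questions remain open. Loss-by-loss optimality near 0 and 1 probably requires capacities that account for the small variance there. The bounds in Theorem 4.3 differ by logarithmic factors. Finally, with several outcomes, it would be useful to characterize the families of users that can be protected together.

## References

[1] T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Learning safely without knowing the world: COMPASS-Hedge. arXiv:2603.22348.

[2] T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351.

[3] T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Three worlds for the price of a logarithm: Baseline-protected best-of-both-worlds combinatorial semi-bandits. arXiv:2610.36245.

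[4] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

[5] M. Kapralov, R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.

[6] A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NeurIPS, 2014.

[7] A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: Regret minimization versus minimax play. ICML, 2025.

[8] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[9] F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

[10] R. Kleinberg, R. Paes Leme, J. Schneider, Y. Teng. U-calibration: Forecasting for an unknown agent. COLT, 2023.

[11] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205.

[12] R. Frongillo, H. Luo, N. A. Mehta, J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527.

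[13] J. Liu, H. Luo, L. J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.

[14] D. P. Foster, S. Hart. Proper calibeating. arXiv:2605.26703.

[15] Y. Chen, Z. Huang, M. I. Jordan, H. Luo. Calibeating made simple. arXiv:2603.22167.

[16] L. Hu, K. Tian, C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689.

[17] V. Vovk, I. Petej, A. Gammerman. Protected probabilistic classification. 2021.

[18] A. Chernov, V. Vovk. Prediction with expert evaluators' advice. ALT, 2009.

[19] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[20] M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.

## A Proofs of the upper bounds

### A.1 Two standard tools

*Proof of Lemma 3.1.* Let $\delta(p)=\ell(p,0)-\ell(p,1)\in[-1,1]$. For $g<p$, properness at $g$ and at $p$ gives
$$g\,(\delta(p)-\delta(g))\le\ell(p,0)-\ell(g,0)\le p\,(\delta(p)-\delta(g)).$$
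Hence $\delta$ is nondecreasing. Let $\rho$ be its Stieltjes measure, with left jumps assigned to the convention $\ge$ and everything else to $>$. Then $\delta(p)-\delta(g)$ is the mass of the thresholds separating $g$ and $p$.

Summing the display over finer and finer partitions of $[g,p]$ shows that $\ell(p,0)-\ell(g,0)$ is the integral of $v$ over these thresholds. Now use $\ell(p,y)=\ell(p,0)-y\delta(p)$.

For the converse, take $\ell(p,0)=\int v\mathbf 1\{p\succ v\}\,d\rho$ and $\ell(p,1)=\int(1-v)\mathbf 1\{p\not\succ v\}\,d\rho$. ∎

*Proof of Lemma 4.1.* For test $j$, define
$$S_{t,j}=\exp\sum_{s<t}\Big(\zeta_{s,j}(m_s)(y_s-m_s)-\tfrac18\zeta_{s,j}(m_s)^2\Big).$$
Let $\Phi(m,y)$ be the value of $\sum_jS_{t+1,j}$ when $m_t=m$ and $y_t=y$. It is continuous in $m$. Hoeffding's lemma gives
$$m\Phi(m,1)+(1-m)\Phi(m,0)\le\sum_jS_{t,j}.$$
Choose $m_t=0$ if $\Phi(0,1)\le\Phi(0,0)$. Otherwise choose $m_t=1$ if $\Phi(1,1)\ge\Phi(1,0)$. If neither holds, choose a root of $\Phi(\cdot,1)-\Phi(\cdot,0)$.

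In each case $\Phi(m_t,y)\le\sum_jS_{t,j}$ for both outcomes. Thus every $S_{t,j}$ stays at most $J$. ∎

### A.2 Analysis of the accounts

> **Proof strategy.** Each account trades at the least favorable price on its leg, so its profit is a lower bound on the gain of every user on that leg. Its logarithmic growth bounds the time it spends saturated.

*Proof of Lemma 4.2.* A load is at most half the account's wealth, so wealth stays positive.

For $z>\min Q$, let the *leg* of up-account $z$ be the set of thresholds separating $\max\{b\in Q:b<z\}$ and $z$. Since $q_t\in Q$, the legs along the route to $x$ partition the thresholds separating $q_t$ and $x$. The gain at $v$ from upward moves is therefore
$$\sum_{z:\,v\in\mathrm{leg}(z)}\ \sum_{s\le t}\beta_s(z)(y_s-v)\ \ge\sum_{z:\,v\in\mathrm{leg}(z)}\big(W_{t+1}(z)-W_1\big)\ \ge\ -\frac B4.$$
The first inequality uses $v\le z$. Downward moves are symmetric, and $X_t(v)$ is minus the total gain. ∎

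*Proof of Lemma 4.3.* By symmetry, consider an up-account. Let $\xi_t=\beta_t(z)/W_t(z)$, so that $0\le\xi_t\le\frac12(m_t-z)_+$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$,
$$\ln\frac{W_{t+1}(z)}{W_t(z)}\ge\xi_t(y_t-m_t)+\xi_t(m_t-z)-\xi_t^2\ge\xi_t(y_t-m_t)+\xi_t^2.$$
Loads are at most 1, so the left side sums to at most $\ln(1+T/W_1)\le L$. Test (T1) gives $\sum_t\xi_t(y_t-m_t)\ge-L-\frac18\sum_t\xi_t^2$. Hence $\sum_t\xi_t^2\le16L/7$. In a saturated round $(m_t-z)^2=4\xi_t^2$, and $64/7<10$. ∎

### A.3 Regret at one threshold

> **Proof strategy.** Test (T2) replaces outcomes by the estimates $m_t$. When $m_t$ is far from $v$, the forecast can be on the wrong side of $v$ only if some account is saturated.

*Proof of Lemma 4.4.* Let $x$ be the smallest point of $G$ with $x\succ v$. Then $v\le x\le v+\eta$ and $P_t(p\succ v)=P_t[x,1]$. Put
$$d_t=h_t-P_t(p\succ v),\qquad e_t=|P_t(p\succ v)-\mathbf 1\{m_t\ge v\}|,\qquad e'_t=|h_t-\mathbf 1\{m_t\ge v\}|.$$
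We have $d_t(m_t-v)=|m_t-v|(e_t-e'_t)$ and $d_t^2\le\min\{1,e_t+e'_t\}$. Test (T2) gives
$$R(v,h)\le\frac L{8\eta}+\sum_t\Big(|m_t-v|(e_t-e'_t)+\eta d_t^2\Big).$$
A summand is at most $3\eta$ if $|m_t-v|\le2\eta$. Otherwise it is at most $\frac32|m_t-v|e_t$. Hence
$$R(v,h)\le\frac L{8\eta}+3\eta\,\nu(v,\eta)+\frac32\sum_{t:\,|m_t-v|>2\eta}|m_t-v|\,e_t.\tag{2}$$

Take a round with $m_t>v+2\eta$ and $e_t>0$. Then $P_t[x,1]<1$ and $x<m_t$. As $P_t$ is supported between $q_t$ and $m_t$, we have $q_t<x$. The allocation left mass unplaced after visiting $x$, so some account $z$ on the route to $x$ is saturated.

- If $z=x$, use $m_t-v\le2(m_t-x)^2/\eta$. By Lemma 4.3, these rounds contribute at most $20L/\eta$ to the sum in (2).
- If $z<x$, then $z\in Q$ and $z\not\succ v$. Since $b_t\le z$, the round is counted in $\Lambda(v)$.

Rounds with $m_t<v-2\eta$ are symmetric. The sum in (2) is thus at most $40L/\eta+\Lambda(v)$. ∎

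### A.4 Proof of Theorem 4.1

**Safety.** Integrate Lemma 4.2 against $\rho$, whose mass is at most 2.

**Adversarial robustness.** Assume $L\le T$, since the bounds are trivial otherwise. Consider a round counted in $\Lambda(v)$ with $|m_t-v|>2\eta$. Then
$$|m_t-v|\le|m_t-b_t|\le\frac{(m_t-b_t)^2}{\max\{|v-b_t|,\eta\}}.$$
Lemma 4.3 gives
$$\Lambda(v)\le2\eta\,\nu(v,\eta)+20L\sum_{b\in Q}\frac1{\max\{|v-b|,\eta\}}.$$
For $Q_N$, comparison with an integral bounds the last sum by $2/\eta+2N\ln(e/\eta)$. Therefore
$$\max_hR(v,h)=O\big(\eta\,\nu(v,\eta)+L/\eta+NL\ln(e/\eta)\big).\tag{3}$$
Use $\nu\le T$ and $\eta\asymp\sqrt{L/T}$ to get the first bound.

For $\ell\in\mathcal L_{\rm Lip}$, we have $\int\nu(v,\eta)\,d\rho\le4\eta T$ and $D(b,m)\le(m-b)^2/2$. So (1) and Lemma 4.3 give
$$\mathcal R_T(\ell)\le12\eta^2T+61L/\eta+15|Q|L.$$
Take $\eta\asymp(L/T)^{1/3}$.

**Stochastic adaptivity.** The bound is trivial if $\Delta<16/T$. Otherwise choose $\eta\in\mathcal E\cap(\Delta/16,\Delta/8]$.

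Fix a threshold $v$ of $\ell$, take $x$ as in A.3, and let $\phi_t=\phi((m_t-x)/\eta)$. Then $\nu(v,\eta)\le\sum_t\phi_t$. By Assumption S, $h_t=\mathbf 1\{\theta_t\succ v\}$ is a fixed rule in $\mathcal H$.

If $\phi_t>0$, then $|m_t-v|\le5\eta$, so $(2h_t-1)(\theta_t-m_t)\ge3\eta$. Taking expectations in the bound for test (T3) yields
$$3\eta\,\mathbb E\sum_t\phi_t\le\frac L{8\eta}+\eta\,\mathbb E\sum_t\phi_t.$$
Thus $\mathbb E\,\nu(v,\eta)\le L/(16\eta^2)$. Substitute this in (3) and integrate against $\rho$.

**Unknown horizon.** All the arguments above apply to every prefix of the rounds, with the same $L$. Run epochs $i=0,1,\dots$ of length $T_i=\lceil4AMN/B\rceil^{2^i}$, with budgets $2^{-i-1}B$. The budgets sum to $B$.

Epoch $i$ has $L=O(\log T_i)$. The numbers $\log T_i$ double, and the last one used by time $T$ is $O(\log(AMNT/B))$. Every term in our regret bounds contains a positive power of $L$, so the sums over epochs are geometric. ∎

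## B The price of protection

### B.1 Fresh thresholds

> **Proof strategy.** A safe forecaster can rarely move a user into a fair bet. It cannot quickly tell a favorable bet from a fair one, so it misses favorable bets too.

**Lemma B.1.** *Let $y_1,\dots,y_n$ be $\mathrm{Ber}(\theta_0)$, each independent of the past, with $\theta_0\in[1/6,5/6]$. Let $\alpha_t\in[0,1]$ be predictable, with average $\bar\alpha$, and let $Z=\sum_t\alpha_t(y_t-\theta_0)$. Then $\mathbb E\bar\alpha\le9\,(\mathbb E|Z|/\sqrt n)^{1/2}$.*

*Proof.* Let $\Gamma=\sum_t(y_t-\theta_0)$. Then $\mathbb EZ^2\le n$ and $\mathbb E\Gamma^4\le n^2$. Also $\theta_0(1-\theta_0)\ge1/9$. By orthogonality of martingale increments and Hölder's inequality,
$$\frac n9\,\mathbb E\bar\alpha\le\mathbb E[Z\Gamma]\le(\mathbb E|Z|)^{1/2}(\mathbb EZ^2)^{1/4}(\mathbb E\Gamma^4)^{1/4}\le(\mathbb E|Z|)^{1/2}n^{3/4}.\qquad∎$$

In the binary constructions below, the baseline and the comparator are deterministic sequences, and the outcomes are independent with means $\theta_t$. Since $M\ge T$, any deterministic sequence is a comparator: let an expert report the rank of its current value, divided by $M$.

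A threshold $v$, with the convention $>$, is *fresh* if every round so far has either $q_t\le v$ and $\theta_t\le v$, or $q_t>v$ and $\theta_t\ge v$. While $v$ is fresh, $X_t(v)$ is a submartingale started at zero.

**Lemma B.2.** *Let $v$ be fresh at the start of $n$ rounds in which $q_t\le v$. Let $\bar\alpha$ be the average of $P_t(p>v)$ over these rounds, and let $X$ be the harm at $v$ at their end. Write $\mathbb E_\theta$ for expectation when their outcomes have mean $\theta$. If $\mathbb E_\theta\bar\alpha\ge1/2$, then for every $\theta_0\in[1/6,5/6]$ with $\theta_0\le v$,*
$$\mathbb E_{\theta_0}X_+\ge\frac{\sqrt n}{5184}\,e^{-18n(\theta-\theta_0)^2}.$$

*Proof.* Work under $\theta_0$, so that $v$ stays fresh. Let $X'$ be the harm at the start of these rounds. The submartingale property gives $\mathbb EX'_-\le\mathbb EX'_+\le\mathbb EX_+$.

Define $Z$ as in Lemma B.1, with $\alpha_t=P_t(p>v)$. Since $\theta_0\le v$, we have $-Z\le X-X'$. Hence $\mathbb E|Z|=2\mathbb EZ_-\le4\mathbb EX_+$.

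The likelihood ratio of $\theta$ to $\theta_0$ has second moment at most $e^{9n(\theta-\theta_0)^2}$. By Cauchy–Schwarz and Lemma B.1,
$$\tfrac14\le e^{9n(\theta-\theta_0)^2}\,\mathbb E_{\theta_0}\bar\alpha\le9e^{9n(\theta-\theta_0)^2}\big(4\,\mathbb E_{\theta_0}X_+/\sqrt n\big)^{1/2}.$$
Square and rearrange. ∎

A *block* $(q,v,\theta,n)$ consists of $n$ rounds with baseline $q\in Q$ and mean $\theta$, where $q\le v<\theta$ and $v\in[1/6,5/6]$. A *schedule* is a sequence of blocks of total length at most $T$. We require that each block's $v$ is fresh at its start and that
$$18n(\theta-v)^2\le\ln\frac{\sqrt n}{6000B}.\tag{4}$$

**Lemma B.3.** *For every schedule and every $\ell\in\mathcal L$, we have $V(\ell)\ge\frac12\sum_{\rm blocks}n\,D(v,\theta)$.*

*Proof.* A unit mass at $v$ defines a loss in $\mathcal L$, so safety gives $X_t(v)\le B$. Lemma B.2 with $\theta_0=v$, together with (4), then forces $\mathbb E_\theta\bar\alpha<1/2$ in each block.

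Use the comparator $g_t=\theta_t$, and fill any remaining rounds arbitrarily. By properness, every round has nonnegative expected regret. Within a block, each report $p\le v$ costs at least $D(v,\theta)$. ∎

The reflection $p\mapsto1-p$, $y\mapsto1-y$ gives the same result for downward schedules.

### B.2 Proof of Theorem 4.2(a)

The upper bounds follow from Theorem 4.1 with $L=O(\log T)$.

Let $\kappa=\frac13\min\{1-\gamma,\frac14\}$. Give a block with gap $\varepsilon=\theta-v\le T^{-\kappa}$ the length $n=\lfloor\kappa\ln T/(36\varepsilon^2)\rfloor$. For large $T$ we have $\sqrt n\ge T^\kappa$, so (4) holds. Let $\ell_{1/2}$ be the loss with unit mass at the threshold $p>1/2$. We apply Lemma B.3 to four schedules.

1. Use one block with $q=0$, $v=1/2$ and $\varepsilon=\sqrt{\ln T/T}$. This gives $V(\ell_{1/2})=\Omega(\sqrt{T\log T})$.
2. Use $q=0$ and $\varepsilon=(\ln T/T)^{1/3}$. Let $v$ increase through $[1/4,3/4]$ in steps of $\varepsilon$. Each of the $\Theta(1/\varepsilon)$ blocks costs $\Omega(\log T)$ in Brier loss. The total is $\Omega(T^{1/3}\log^{2/3}T)$.

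If $N<T^{1/4}$, these bounds dominate the terms involving $N$. Otherwise, use blocks with $q=v=b\in Q_N$ in *decreasing* order of $b$. This order keeps each $b$ fresh.

3. Take all $b$ with $T^{-2\kappa}\le\frac12-b\le\frac12T^{-\kappa}$, and set $\theta=1-b$. Then
$$V(\ell_{1/2})=\Omega\Big(\log T\sum_b\frac1{1/2-b}\Big)=\Omega(N\log^2T).$$
4. Take all $b\in[1/4,3/4]$, and set $\theta=b+T^{-\kappa}$. The Brier regret is $\Omega(N\log T)$.

The first two schedules have length at most $T$. The last two have length $O(NT^{2\kappa}\log T)=o(T)$. ∎

### B.3 Proof of Theorem 4.2(b)

> **Proof strategy.** Fix any run of LEDGER. We use its estimates $m_t$ to construct schedules whose values match the two terms of (1).

Here $L\asymp\ln T$. Let $\lambda=\frac1{36}\ln T$. For large $T$, we have $\lambda\ge1$, and (4) holds whenever $n\ge1$ and $n(\theta-v)^2\le\lambda$. We bound the upward part of each term. Reflection handles the downward part.

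**The second term.** For $b\in Q$, let $S_b=\{t:b_t=b<m_t\}$. If $S_b$ is nonempty, give each $t\in S_b$ the weight
$$w_t=\frac1{|S_b|}+\frac{(m_t-b)^2}\lambda.$$
By Lemma 4.3, these weights sum to $O(1)$. Hence some $t\in S_b$ satisfies
$$\frac{D(b,m_t)}{w_t}=\Omega\Big(\sum_{s\in S_b}D(b,m_s)\Big).$$
For this $t$, use the block $(b,b,m_t,n)$ with
$$n=\big\lfloor\min\{|S_b|,\lambda/(m_t-b)^2\}\big\rfloor\ge\frac1{2w_t}.$$
The sets $S_b$ are disjoint, so these blocks form a schedule in decreasing order of $b$. Lemma B.3 gives $\sum_tD(b_t,m_t)=O(V(\ell))$.

**The first term.** Define
$$r(v)=\min\{\eta>0:\eta^2\nu(v,\eta)\ge L\}.$$
For large $T$, we have $\sqrt{L/T}\le r(v)\le1/2$. The function $r$ is $\frac12$-Lipschitz, because $\nu(v',\eta+|v-v'|/2)\ge\nu(v,\eta)$. Choosing $\eta\in\mathcal E\cap[r(v)/2,r(v))$ bounds the integrand in (1) by $128L/r(v)$.

Fix $b\in Q$. Set $v_1=b$, $r_i=r(v_i)$ and $v_{i+1}=v_i+r_i/8$. Consider the indices with $v_i\le5/6$. For these, $v_{i+2}<1$ and $r_{i+1}/r_i\in[15/16,17/16]$.

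Let $I_i$ be the set of thresholds separating $v_i$ and $v_{i+1}$. These sets cover all thresholds $v$ of $\ell$ with $b\not\succ v$. Their contribution to the integral is $O(\sum_i\rho(I_i)L/r_i)$.

We claim that
$$\sum_iL/r_i^2=O(T).\tag{5}$$
Call a half-open dyadic interval $F$ *heavy* if $m_t\in F$ for at least $L/(5|F|^2)$ rounds. Every heavy interval contains a minimal one, and the minimal ones are disjoint. The sum of $L/|F|^2$ over minimal heavy intervals is thus at most $5T$. Including all their ancestors multiplies this by at most $4/3$.

The interval $[v_i-2r_i,v_i+2r_i]$ contains $m_t$ for at least $L/r_i^2$ rounds. It meets at most five dyadic intervals with length in $[r_i,2r_i)$, so one of them, $F_i$, is heavy.

If $F_i=F$, then $v_i$ is within $2|F|$ of $F$, and $v_{i+1}-v_i>|F|/16$. Each $F$ therefore arises for $O(1)$ indices. This proves (5).

Now use the blocks $(b,v_i,v_{i+2},n_i)$ with $n_i=\lfloor cL/r_i^2\rfloor$. For a small absolute constant $c$, they satisfy (4), and by (5) their total length is at most $T$. For large $T$, we also have $n_i\ge cL/(2r_i^2)$.

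The odd-indexed blocks form a schedule in increasing order, because all earlier baselines and means are at most the current $v_i$. So do the even-indexed blocks. Finally,
$$n_iD(v_i,v_{i+2})\ge n_i\,\rho(I_i)\,r_{i+1}/8=\Omega\big(\rho(I_i)L/r_i\big).$$
Lemma B.3, applied to both schedules, bounds the first term by $O(V(\ell))$. ∎

### B.4 Proof of Theorem 4.4

> **Proof strategy.** We find two users who face a fair bet, such that every deviation from the baseline changes the action of one of them.

Let $q$ be the uniform distribution, and let $u_v=(1-v,-v,2v-1)$, so that $\langle u_v,q\rangle=0$. Use only outcomes in $\{1,2\}$, and fix the expert forecasts. The forecaster can then output only finitely many distributions $P_t$.

For $p\ne q$, the affine function
$$v\mapsto\langle u_v,p\rangle=(p_1-p_3)+v(2p_3-p_1-p_2)$$
is not identically zero. The sets $\{p\ne q:\langle u_v,p\rangle=0\}$ are therefore disjoint for different $v$. Choose $v\in(0.4,0.6)$ for which this set has probability zero under every possible $P_t$.

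Draw i.i.d. outcomes with $\Pr(y_t=1)=v$. Then $u_v(y_t)=\mathbf 1\{y_t=1\}-v$ has mean zero.

Consider two users who can *pass*, with loss $\frac12$, or *bet*, with loss $\frac12(1-u_v(y))$. The first passes when indifferent and the second bets. Both induce proper losses in $[0,1]$. Let
$$\alpha_t^+=P_t(\langle u_v,p\rangle>0),\qquad\alpha_t^-=P_t(\langle u_v,p\rangle<0).$$
Their regrets to the baseline are $-\frac12\sum_t\alpha_t^+u_v(y_t)$ and $\frac12\sum_t\alpha_t^-u_v(y_t)$. Each has mean zero and is at most $B=10^{-5}\sqrt T$. Each therefore has expected absolute value at most $2B$.

Apply Lemma B.1 with $\alpha_t=\alpha_t^++\alpha_t^-=P_t(p\ne q)$. Since $\mathbb E|Z|\le8B$, it gives $\mathbb E\bar\alpha\le1/8$.

Under $\frac12\|p-e_y\|^2$, the forecast $q$ loses $1/3$ per round and $(\frac12,\frac12,0)$ loses $1/4$. The expected regret is at least $\frac78\cdot\frac T3-\frac T4=\frac T{24}$. ∎

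## C Extension to real-valued baselines

### C.1 Proof of Theorem 4.3(a)

> **Proof strategy.** No account covers the short leg from $q_t$ to the next grid point. We make every move long, and make accounts leave part of their profit to the users. A harmed cell then creates a surplus in the next cells, which limits the integral of the harm.

**The forecaster.** For a large absolute constant $C_1$, set
$$K=\lceil(BT)^{1/4}\rceil,\qquad\varepsilon=1/K,\qquad k=\lceil C_1K\ln^2(AMT)/B\rceil,\qquad N=kK.$$
Run LEDGER with $G=Q=Q_N$ and the following changes, mirrored for downward moves.

- Let $\bar q_t$ be the least grid point that is at least $q_t$. Only destinations $x\ge\bar q_t+\varepsilon$ are allowed. The route to $x$ is $G\cap(\bar q_t,x]$. Unplaced mass stays at $q_t$.
- Up-account $z$ uses the price $z+\varepsilon$ in place of $z$, both in its capacity and in its update.
- Keep (T1) and drop (T3). Let $U=Q_{NT}$. Use (T2) with $P^m(p>u)$ in place of $P^m[x,1]$, for each $u\in U$.
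- For $u\in U$ and $\lambda\in\mathcal E\cup\{8\varepsilon\}$, add the test $-\lambda P^m(p>q_t)\mathbf 1\{q_t\le u<\bar q_t\}$.

The tests are continuous, the accounts stay positive, and $L=O(\log(C_1AMT))$. Lemma 4.3 holds by the same proof, with each account's price in place of $z$.

For a threshold $v$, let $u$ be $v$ rounded down to $U$. The quantities tested at $u$ agree with those at $v$, except in rounds with $q_t\in(u,v]$. Each round is exceptional for a set of $v$ of measure at most $1/(NT)$. Exceptional rounds therefore add $O(1/N)$ to the integrals below, and we omit them from the pointwise bounds.

**Safety.** It suffices to bound the integral of the positive part of the harm, separately for each direction. Fix a time, and take all sums up to that time. Let $\alpha_t=P_t(p>q_t)$ and $n_j=\sum_{t:\bar q_t=j/N}\alpha_t$. Take $v$ in cell $j$, that is, in $((j-1)/N,j/N)$.

Upward moves with $\bar q_t<j/N$ cross $v$ through account $j/N$. Every move passes at least $k$ grid points beyond $\bar q_t$, so the total load of this account is at least $\sum_{i=j-k}^{j-1}n_i$. Its price exceeds $v$ by at least $\varepsilon$. The gain at $v$ from these moves is thus at least
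$$-W_1+\varepsilon\sum_{i=j-k}^{j-1}n_i.$$

The other upward moves across $v$ start in cell $j$, and they have $m_t\ge v+\varepsilon$. Let their total mass be $n'\le n_j$. By the added tests, their gain is at least
$$\varepsilon n'-L/\lambda-\lambda n'/8.$$
With $\lambda=8\varepsilon$, this is at least $-L/\varepsilon$. If $n_j\ge L$, a choice of $\lambda\in\mathcal E$ between $\sqrt{L/n_j}$ and $2\sqrt{L/n_j}$ makes it at least $-2\sqrt{Ln_j}$. If $n_j<L$, the gain is trivially at least $-n_j\ge-\sqrt{Ln_j}$.

Put $s_j=\min\{1,\varepsilon\sqrt{n_j/L}\}$. The upward harm in cell $j$ is at most
$$W_1+\frac L\varepsilon\Big(2s_j-\sum_{i=j-k}^{j-1}s_i^2\Big)_+.\tag{6}$$

Split the cells into $K$ groups of $k$ consecutive cells. Within a group, let $\sigma_j$ be the running sum of the $s_i^2$. The bracket in (6) is positive only if $\sigma_{j-1}<2s_j$. In that case $\sigma_j\le3s_j\le3$, and the bracket is at most $6s_j^2/\sigma_j$.

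Cells with $s_j\le1/k$ contribute at most 2 in total. The other contributing cells have $\sigma_j\in[k^{-2},3]$. Since $s_j^2/\sigma_j\le\min\{1,\ln(\sigma_j/\sigma_{j-1})\}$, they contribute at most $6(1+\ln(3k^2))$.

Each cell has width $1/N$. Summing over groups and both directions gives
$$\int_0^1X_t(v)_+\,dv\le2W_1+O\Big(\frac{KL\log(2k)}k+\frac1N\Big)\le B$$
when $C_1$ is large enough. This proves safety for $\mathcal L_{\rm Lip}$.

**Regret.** Inequality (2) used only test (T2). Integrate it, using
$$\int_0^1|m_t-v|\,e_t\,dv=\tfrac12\mathbb E_{P_t}(p-m_t)^2.$$
For $\ell\in\mathcal L_{\rm Lip}$ and $\eta\in\mathcal E$, this gives
$$\mathcal R_T(\ell)=O\Big(L/\eta+\eta^2T+\sum_t\mathbb E_{P_t}(p-m_t)^2\Big).$$

Suppose $m_t>q_t$, and let $p$ be the lowest point in the support of $P_t$. If $m_t-p>3\varepsilon$, there is an allowed destination $x\in(p,p+2\varepsilon]$. Since $P_t[x,1]<1$, some account $z\le x$ is saturated. Then
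$$m_t-p\le3\varepsilon+(m_t-z-\varepsilon).$$
Downward rounds are symmetric, so Lemma 4.3 gives $\sum_t\mathbb E_{P_t}(p-m_t)^2=O(\varepsilon^2T+NL)$.

Take $\eta\asymp T^{-1/3}$. Since $B\le T^{1/3}$, we have $T^{1/3}\le\sqrt{T/B}$ and $N=O(\sqrt{T/B}\log^2(AMT))$. Also $\varepsilon^2T\le\sqrt{T/B}$. The regret bound follows. ∎

### C.2 Proof of Theorem 4.3(b)

> **Proof strategy.** We present many narrow fresh cells. A forecaster that hesitates in most of them has large regret. Otherwise we can leave behind enough harmed cells to violate safety.

Let $c_0=e^{-9/8}/5184$, and set
$$K=\lfloor(BT)^{1/4}\rfloor,\qquad\varepsilon=\frac1{8K},\qquad k=\Big\lfloor\frac{c_0K}{32B}\Big\rfloor,\qquad w=\frac\varepsilon k,\qquad n=K^2.$$
If the constant $c$ in the theorem is small enough, then $k\ge32$.

Process windows $i=0,\dots,K-1$ in increasing order. Let $a_i=\frac14+4i\varepsilon$. Throughout window $i$, an expert reports $i/M$ and the comparator forecasts $\theta=a_i+2\varepsilon$.

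Divide $[a_i,a_i+\varepsilon]$ into $k$ cells of width $w$, and visit them from right to left. A visit to $(b,b+w)$ lasts $n$ rounds, with baseline $b$ and outcome mean $\theta$. Every threshold in the cell is fresh when the visit starts.

Given the construction so far, compute the expectation of the average of $P_t(p\ge b+w)$ over the visit. This number is deterministic, so the resulting environment is oblivious.

- If it is below $1/2$, keep the visit. Its expected Brier regret is at least $n\varepsilon^2/4=1/256$.
- Otherwise, change the outcome mean of this visit to $b$, and abandon the rest of the window. The expected Brier regret of this visit is at least $-n(2\varepsilon)^2/2=-1/32$.

The construction uses at most $Kkn\le T$ rounds. In the remaining rounds, set the baseline, the expert, the comparator and the mean to 1.

Consider a cell at which a window was abandoned. We have $n(\theta-b)^2\le1/16$. Lemma B.2 with $\theta_0=b$ gives $\mathbb EX_t(v)_+\ge c_0K$ at the end of the visit, for every $v$ in the cell. These thresholds remain fresh afterwards, so the bound still holds at time $T$.

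If at least $K/2$ windows were abandoned, then
$$\mathbb E\int_0^1X_T(v)_+\,dv\ge\frac K2\cdot w\cdot c_0K=\frac{c_0K}{16k}\ge2B.$$
On some outcome sequence, the loss in $\mathcal L_{\rm Lip}$ with density $\mathbf 1\{X_T(v)>0\}$ would then violate safety.

So at least $K/2$ windows are completed. The expected Brier regret is at least
$$\frac{Kk}{512}-\frac K{32}\ge\frac{Kk}{1024}=\Omega\big(\sqrt{T/B}\big).\qquad∎$$
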